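# FINITE LENGTH OF CONVEX DESCENT FLOWS AND THEIR DISCRETIZATIONS UNDER A UNIFORM ANGLE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient flow is never followed exactly in computation. This paper asks how much imprecision it tolerates when the objective is convex and its minimizers are degenerate or not isolated. For a convex function on $\mathbb{R}^n$ that attains its minimum, every descent curve whose velocity makes a uniformly acute angle with the negative gradient is shown to have finite length. The length is at most a constant, depending only on $n$ and the angle, times the initial distance to the minimizers. No Łojasiewicz inequality, growth condition, or compactness of level sets is assumed. The proof rests on an inequality for the convex hulls of an arbitrary polygonal path, whose exponent $2^{1-n}$ is optimal. For such functions it follows that, in the differentiable case, normalized steepest descent in any norm, including the sign flow, reaches a minimizer in finite time. It also follows that the Attouch–Bolte–Svaiter convergence theorem holds without the Kurdyka–Łojasiewicz property. Further consequences are the convergence of implicit Euler steps with any fixed relative residual below one, and of BDF schemes up to order five with small relative residuals and slowly increasing step sizes.

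**AMS subject classifications.** 37N40, 52A40, 65K10, 65L06, 90C25

**Key words.** gradient flows, descent flows, angle condition, convex hulls, self-contracted curves, pseudo-transient methods

## 1. Introduction.

Most methods for minimizing a function $f:\mathbb{R}^n\to\mathbb{R}$ are modeled on the gradient flow

$$\dot{\mathbf{x}}=-\nabla f(\mathbf{x}),\qquad \mathbf{x}(0)=\mathbf{x}_0. \tag{1.1}$$

Chu and Liao [10] argue that this flow should be followed only loosely when its limit point is the object of interest. Their justification is contractivity near an isolated minimizer with positive definite Hessian. They also point out that stationary points need not be isolated, and that many useful flows merely form an acute angle with the direction of steepest descent. In such situations their contraction argument does not tell whether there is a limit point at all.

The usual measure of admissible imprecision is the angle condition

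$$-\langle\nabla f(\mathbf{x}),\dot{\mathbf{x}}\rangle\ge c\,\|\nabla f(\mathbf{x})\|\,\|\dot{\mathbf{x}}\|, \tag{1.2}$$

where $0<c\le1$ is fixed and $\|\cdot\|$ is the Euclidean norm. With $\Delta\mathbf{x}_k:=\mathbf{x}_{k+1}-\mathbf{x}_k$, its discrete counterpart is

$$f(\mathbf{x}_k)-f(\mathbf{x}_{k+1})\ge c\,\|\nabla f(\mathbf{x}_k)\|\,\|\Delta\mathbf{x}_k\|. \tag{1.3}$$

In both cases the motion is understood to stop at a stationary point. For analytic $f$, Absil, Mahony, and Andrews [1] prove that such a path either converges or escapes to infinity. To our knowledge, no corresponding theorem is available for convex functions. We first give three examples of what is at stake.

### 1.1. Examples of imprecise descent.

**Example 1.** Among the control strategies in [4] and [10, Table 1.1] is the sign flow

$$\dot{\mathbf{x}}\in-\operatorname{Sgn}(\nabla f(\mathbf{x})),\qquad \operatorname{Sgn}(0):=[-1,1], \tag{1.4}$$

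where the sign is taken entrywise. This is steepest descent at unit speed in the maximum norm. It satisfies (1.2) with $c=n^{-1/2}$. The distance to a given minimizer can increase along it, even for $f(\mathbf{x})=(x_1+2x_2)^2$. *Must the sign flow of a convex function arrive at a minimizer, or can it keep moving forever?*

**Example 2.** The pseudo-transient iteration

$$\mathbf{x}_{k+1}=\mathbf{x}_k-\Big(\frac1{\epsilon_k}I_n+\nabla^2f(\mathbf{x}_k)\Big)^{-1}\nabla f(\mathbf{x}_k) \tag{1.5}$$

takes one Newton step toward solving the implicit Euler equation. The high-order schemes of [10] do the same for the backward differentiation formulas (BDF). Each step leaves a residual, and the step sizes $\epsilon_k$ are meant to grow without bound. When residuals are controlled only relative to the step, the standard way to secure convergence is to append a correction step [21]. *Do the uncorrected iterates converge?*

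**Example 3.** Cyclic block coordinate descent, variable metric methods, and many others generate sequences such that

$$f(\mathbf{x}_{k+1})+a\|\Delta\mathbf{x}_k\|^2\le f(\mathbf{x}_k),\qquad \operatorname{dist}(\mathbf{0},\partial f(\mathbf{x}_{k+1}))\le b\|\Delta\mathbf{x}_k\| \tag{1.6}$$

for some $a,b>0$. Attouch, Bolte, and Svaiter [2] show that, under a continuity condition, bounded sequences of this kind have finite length if $f$ has the Kurdyka–Łojasiewicz property. See also [8]. *Is convexity of $f$ enough?*

### 1.2. Goals in convergence theory.

There are two established ways to bound the length of a descent path. Neither settles these questions.

**Using a gradient inequality.** The Kurdyka–Łojasiewicz inequality converts the decrease of $f$ into a bound on length, and the argument tolerates any fixed angle [1, 2]. However, smooth convex functions can violate this inequality already in the plane [6, 7].

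**Using distances.** Along the exact flow of a convex function, the distance to every later point of the trajectory is nonincreasing. Such curves are called self-contracted. Manselli and Pucci [17] bounded their length through the mean width of convex hulls. Their result has been extended to irregular curves [12], to curves that are self-contracted in an arbitrary norm [22], and to gradient and proximal gradient steps of suitable size [5, 16].

Imprecision destroys self-contractedness. The work closest to ours is that of Daniilidis, Deville, and Durand-Cartagena [13], who relax the property by a parameter $\lambda<1$. They prove that bounded $\lambda$-curves have finite length when $\lambda<1/n$, and that a weaker cone property suffices in the plane. Condition (1.2) implies a cone property. But they also construct bounded curves of infinite length in $\mathbb{R}^3$ that have one.

We use a different feature of convex descent. The convex hull of the remaining path recedes from the current point at a rate comparable to the speed. This feature survives any fixed acute angle, and it turns out to be sufficient. Throughout the paper we write

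$$A_n:=32^n\,n!.$$

**THEOREM 1.1.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex and differentiable, with a minimizer $\mathbf{z}$. Consider a locally absolutely continuous curve satisfying (1.2) almost everywhere, or a sequence satisfying (1.3), that stops if it reaches a stationary point. Then its length $L$ is finite, and*

$$L\le C(n,c)\,\|\mathbf{x}_0-\mathbf{z}\|,\qquad L\le\Big(\frac{4A_n}{c}\Big)^{2^{n-1}}\sup_t\|\mathbf{x}(t)-\mathbf{z}\|,$$

*where $C(n,c)$ depends only on $n$ and $c$. In particular, the path converges. For sequences and $n\ge2$, the exponent $2^{n-1}$ of $1/c$ cannot be lowered.*

An angle condition does not prevent a path from stalling, so the limit need not be a minimizer. It is one under the natural conditions on the speed or the step sizes given below.

This paper is organized as follows. In Section 2 we prove an inequality for convex hulls and deduce a general criterion for finite length. In Section 3 we apply the criterion to flows, one-step methods, and multi-step methods. This proves the bounds in Theorem 1.1 and addresses the three questions above. Section 4 shows that the exponent is optimal. An algebraic fact about the BDFs is verified in the appendix.

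## 2. Contraction of convex hulls.

No objective function appears in this section. As in [12, 17], we study convex hulls through their support functions. Those papers average the support function over all directions. That loses too much here, because a step may change the support function only on a very thin set of directions. We restrict it instead to a finite family of hyperplanes and argue by induction on the dimension. A partition of directions combined with induction is also used, in a different way, in [22].

### 2.1. A hull inequality.

Let $Q=[-1,1]^m$ and $\|\varphi\|_Q:=\max_Q|\varphi|$. For an affine function $\ell(\mathbf{u})=a+\langle\mathbf{p},\mathbf{u}\rangle$ we have $\|\ell\|_Q=|a|+\|\mathbf{p}\|_1$. Hence

$$|\ell(\mathbf{u})-\ell(\mathbf{v})|\le\|\ell\|_Q\,\|\mathbf{u}-\mathbf{v}\|_\infty. \tag{2.1}$$

**LEMMA 2.1.** *Let $H_0$ be a continuous convex function on $Q$, let $\ell_1,\dots,\ell_N$ be affine, and let $H_i:=\max\{H_{i-1},\ell_i\}$. Define*

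$$\Sigma:=\sum_{i=1}^N\|H_i-H_{i-1}\|_Q,\qquad \Lambda:=\sum_{i=2}^N\|\ell_i-\ell_{i-1}\|_Q,\qquad \Omega:=\|H_N-H_0\|_Q.$$

*Then, for every $0<\tau\le1$,*

$$\Sigma\le 16^m\,m!\,\big(\tau\Lambda+\tau^{1-2^m}\Omega\big). \tag{2.2}$$

*Proof.* Write $C_m:=16^m m!$. If $m=0$, then $Q$ is a point and $\Sigma=\Omega$. Let $m\ge1$ and assume the result for $m-1$.

An index with $H_i=H_{i-1}$ can be deleted without changing $\Sigma$ or $\Omega$ and without increasing $\Lambda$. We may therefore choose $\mathbf{u}_i\in Q$ such that

$$\mu_i:=\|H_i-H_{i-1}\|_Q=\ell_i(\mathbf{u}_i)-H_{i-1}(\mathbf{u}_i)>0.$$

Put $d_i:=\|\ell_i-\ell_{i-1}\|_Q$ for $2\le i\le N$, and $d_{N+1}:=0$.

Divide the indices into consecutive blocks. The first block starts at $1$. If a block starts at $s$, the next one starts at the first $t>s$ with $\|\mathbf{u}_t-\mathbf{u}_s\|_\infty>2\tau$. For the last block put $t=N+1$. For the block $B=\{s,\dots,t-1\}$ define

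$$\Sigma_B:=\sum_{i=s}^{t-1}\mu_i,\qquad \Lambda_B:=\sum_{i=s+1}^{t}d_i.$$

These quantities sum over the blocks to $\Sigma$ and $\Lambda$, respectively.

For $s<i<t$, the inequality $H_{i-1}\ge\ell_{i-1}$ and (2.1) give

$$(\ell_i-\ell_{i-1})(\mathbf{u}_s)\ge(\ell_i-\ell_{i-1})(\mathbf{u}_i)-2\tau d_i\ge\mu_i-2\tau d_i.$$

Adding these to $\ell_s(\mathbf{u}_s)-H_{s-1}(\mathbf{u}_s)=\mu_s$, we obtain

$$\ell_{t-1}(\mathbf{u}_s)-H_{s-1}(\mathbf{u}_s)\ge\Sigma_B-2\tau(\Lambda_B-d_t). \tag{2.3}$$

In particular, the last block satisfies $\Sigma_B\le2\tau\Lambda_B+\Omega$.

For every other block, we transfer the gain (2.3) to one of the slices

$$V=\{\mathbf{u}\in Q: u_j=r\tau\},\qquad 1\le j\le m,\quad r\in\mathbb{Z}.$$

At most $3m/\tau$ slices are nonempty. Let $\rho:=\|\mathbf{u}_t-\mathbf{u}_s\|_\infty>2\tau$. Looking at a coordinate in which $\rho$ is attained, we find $0\le\theta\le\tau/\rho<1/2$ such that

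$$\mathbf{u}:=(1-\theta)\mathbf{u}_s+\theta\mathbf{u}_t$$

lies in a slice $V$. With $\varphi:=\ell_t-\ell_{t-1}$,

$$\begin{aligned}
H_t(\mathbf{u})&\ge(1-\theta)\ell_{t-1}(\mathbf{u})+\theta\ell_t(\mathbf{u})\\
&=(1-\theta)\ell_{t-1}(\mathbf{u}_s)+\theta\ell_t(\mathbf{u}_t)-\theta(1-\theta)\big(\varphi(\mathbf{u}_t)-\varphi(\mathbf{u}_s)\big)\\
&\ge(1-\theta)\ell_{t-1}(\mathbf{u}_s)+\theta\ell_t(\mathbf{u}_t)-\tau d_t.
\end{aligned}$$

On the other hand, $H_{s-1}$ is convex and $H_{s-1}(\mathbf{u}_t)\le H_{t-1}(\mathbf{u}_t)<\ell_t(\mathbf{u}_t)$. So

$$H_{s-1}(\mathbf{u})\le(1-\theta)H_{s-1}(\mathbf{u}_s)+\theta\ell_t(\mathbf{u}_t).$$

Subtracting and using (2.3) yields $H_t(\mathbf{u})-H_{s-1}(\mathbf{u})\ge\frac12\Sigma_B-2\tau\Lambda_B$. Therefore

$$\Sigma_B\le4\tau\Lambda_B+2\sum_{i=s}^{t}\max_V\,(H_i-H_{i-1}). \tag{2.4}$$

Let $\Sigma_V$ be the quantity $\Sigma$ for the functions restricted to $V$. Each index lies in at most two of the ranges $[s,t]$. Summing over the blocks gives

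$$\Sigma\le4\tau\Lambda+\Omega+4\sum_V\Sigma_V.$$

Each slice is a cube of dimension $m-1$, and restriction increases neither $\Lambda$ nor $\Omega$. The induction hypothesis with parameter $\tau^2$ gives

$$\Sigma_V\le C_{m-1}\big(\tau^2\Lambda+\tau^{2-2^m}\Omega\big).$$

Hence $\Sigma\le(4+12mC_{m-1})(\tau\Lambda+\tau^{1-2^m}\Omega)$. Since $4+12mC_{m-1}\le C_m$, the proof is complete. □

The lemma translates into a statement about every polygonal path.

**THEOREM 2.2.** *Let $Z\subset\mathbb{R}^n$ be closed and convex, and let $\mathbf{x}_0,\dots,\mathbf{x}_N$ be points with $\mathbf{x}_N\in Z$. Put*

$$Z_k:=\operatorname{conv}\big(Z\cup\{\mathbf{x}_k,\dots,\mathbf{x}_N\}\big),\qquad L:=\sum_{k<N}\|\Delta\mathbf{x}_k\|,\qquad W:=\max_k\operatorname{dist}(\mathbf{x}_k,Z).$$

*Then*

$$\sum_{k<N}\operatorname{dist}(\mathbf{x}_k,Z_{k+1})\le A_n\,W^{\alpha}L^{1-\alpha},\qquad \alpha:=2^{1-n}. \tag{2.5}$$

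*Proof.* We may assume $W>0$. Replace $Z$ by the convex hull of the projections of the points $\mathbf{x}_k$ onto $Z$. This preserves $W$ and does not decrease the left side. So we may assume that $Z$ is compact.

Let $H_0$ be the support function of $Z$, and let $\ell_i(\mathbf{u}):=\langle\mathbf{u},\mathbf{x}_{N-i}\rangle$. Then $H_i$ is the support function of $Z_{N-i}$. By homogeneity,

$$\operatorname{dist}(\mathbf{x}_{N-i},Z_{N-i+1})=\max_{\|\mathbf{u}\|=1}(H_i-H_{i-1})(\mathbf{u})\le\max_{\|\mathbf{u}\|_\infty=1}(H_i-H_{i-1})(\mathbf{u}).$$

The set $\{\|\mathbf{u}\|_\infty=1\}$ consists of $2n$ cubes of dimension $n-1$. On each of them, $\Lambda\le\sqrt n\,L$ and $\Omega\le\sqrt n\,W$. Since $W\le L$, we may apply Lemma 2.1 on each cube with $\tau=(W/L)^\alpha$. The two terms in (2.2) are then both at most $\sqrt n\,W^\alpha L^{1-\alpha}$. The resulting constant is $4\sqrt n\,16^{n-1}n!\le A_n$. □

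The left side of (2.5) is trivially at most $L$. The point of the inequality is that it is a vanishing fraction of $L$ for a long path in a bounded region.

### 2.2. Hull-contractive paths.

By a *path* we mean a sequence, or a locally absolutely continuous curve, whose parameter starts at $0$. Let $L(s,t)$ be its length between $s$ and $t$. Fix a point $\mathbf{z}$ and a number $r_0\ge\|\mathbf{x}(0)-\mathbf{z}\|$. Define

$$K_t:=\overline{\operatorname{conv}}\big(\{\mathbf{z}\}\cup\{\mathbf{x}(r):r\ge t\}\big),\qquad R(s):=\max\Big\{r_0,\ \max_{r\le s}\|\mathbf{x}(r)-\mathbf{z}\|\Big\}.$$

The total recession of the hulls between $s$ and $t$ is

$$S(s,t):=\sup\sum_i\operatorname{dist}(\mathbf{x}(a_i),K_{b_i}),$$

where the supremum is over all finite families $s\le a_1<b_1\le a_2<b_2\le\dots\le t$. We call the path *hull-contractive* with constant $c\in(0,1]$ if

$$c\,L(s,t)\le S(s,t)+R(s)\qquad\text{for all }s<t. \tag{2.6}$$

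The term $R(s)$ is a slack needed only for multi-step methods. Unless stated otherwise, $r_0=\|\mathbf{x}(0)-\mathbf{z}\|$.

**THEOREM 2.3.** *Let a path in $\mathbb{R}^n$ be hull-contractive with constant $c$, and let $P:=(2A_n/c)^{2^{n-1}}$. Then its total length $L$ satisfies*

$$L\le P\sup_tR(t)\le\Gamma\,r_0, \tag{2.7}$$

*where $\Gamma=\Gamma(n,c)$ depends only on $n$ and $c$.*

*Proof.* Translate so that $\mathbf{z}=\mathbf{0}$, and put

$$W(s,t):=\max_{s\le r\le t}\operatorname{dist}(\mathbf{x}(r),K_t)\le R(t).$$

Given a family as in the definition of $S(s,t)$, apply Theorem 2.2 to the points $\mathbf{x}(a_1),\mathbf{x}(a_2),\dots,\mathbf{x}(t)$ with $Z=K_t$. The hull of $Z$ and the points following $\mathbf{x}(a_i)$ lies in $K_{b_i}$. Thus

$$S(s,t)\le A_nW(s,t)^\alpha L(s,t)^{1-\alpha}.$$

By (2.6), $cL(s,t)$ is at most $2S(s,t)$ or at most $2R(s)$. In either case,

$$L(s,t)\le P\max\{W(s,t),R(s)\}. \tag{2.8}$$

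This proves the first inequality in (2.7).

It remains to show that the path cannot travel far from $\mathbf{z}$. Rescale so that $r_0<1$, and put $M:=8P^2$. For $j\ge0$, let $t_j$ be the first time at which $\|\mathbf{x}(t)\|\ge M^j$, if there is one. We claim that

$$R(t_j)\le2PM^j.$$

For a curve this follows from continuity. For a sequence, $W(k,k+1)\le\|\mathbf{x}_k\|$, so (2.8) gives $\|\Delta\mathbf{x}_k\|\le PR(k)$. Taking $k=t_j-1$ proves the claim.

Suppose that $t_{j+1}$ exists. Then

$$L(t_j,t_{j+1})\ge M^{j+1}-2PM^j>\tfrac12M^{j+1}>PR(t_j).$$

By (2.8), there is a point $\mathbf{y}_j=\mathbf{x}(r)$, with $t_j\le r<t_{j+1}$, such that

$$\operatorname{dist}(\mathbf{y}_j,K_{t_{j+1}})>\frac{M^{j+1}}{2P}. \tag{2.9}$$

Since $\mathbf{0}\in K_{t_{j+1}}$, we have $M^j<\|\mathbf{y}_j\|<M^{j+1}$. Write $\mathbf{e}_j:=\mathbf{y}_j/\|\mathbf{y}_j\|$.

For $i>j$, the set $K_{t_{j+1}}$ contains $\mathbf{0}$ and $\mathbf{y}_i$. It therefore contains $\|\mathbf{y}_j\|\mathbf{e}_i$, and (2.9) gives $\|\mathbf{e}_i-\mathbf{e}_j\|>1/(2P)$. By comparing volumes, there are at most $J:=(1+4P)^n$ unit vectors so separated. Hence $R(t)<M^{J+1}$ for all $t$. The unit of length was any number exceeding $r_0$, so (2.7) holds with $\Gamma:=PM^{J+1}$. □

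Note that (2.7) also gives $\|\mathbf{x}(t)-\mathbf{z}\|\le\Gamma r_0$ for all $t$. Boundedness is thus a conclusion and not a hypothesis.

## 3. Descent flows and their discretizations.

Suppose that $f$ has closed convex sublevel sets and is nonincreasing along a path, and that $f(\mathbf{z})\le f(\mathbf{x}(t))$ for all $t$. Then

$$K_t\subset\{\mathbf{y}:f(\mathbf{y})\le f(\mathbf{x}(t))\}. \tag{3.1}$$

To verify (2.6), it therefore suffices to estimate the distance from the current point to a later sublevel set.

### 3.1. Descent flows.

For flows we need neither smoothness nor full convexity. Recall that $f$ is quasiconvex if its sublevel sets are convex. Its slope is

$$|\nabla f|(\mathbf{x}):=\limsup_{\mathbf{y}\to\mathbf{x}}\frac{\max\{f(\mathbf{x})-f(\mathbf{y}),0\}}{\|\mathbf{x}-\mathbf{y}\|},$$

which equals $\|\nabla f(\mathbf{x})\|$ at points of differentiability.

**THEOREM 3.1.** *Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be lower semicontinuous and quasiconvex. Let $\mathbf{x}:[0,T)\to\mathbb{R}^n$, $T\le\infty$, be locally absolutely continuous, with $f\circ\mathbf{x}$ finite and nonincreasing. Assume that, at almost every $t$ with $\dot{\mathbf{x}}(t)\ne\mathbf{0}$,*

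$$(f\circ\mathbf{x})'(t)<0\quad\text{and}\quad-(f\circ\mathbf{x})'(t)\ge c\,|\nabla f|(\mathbf{x}(t))\,\|\dot{\mathbf{x}}(t)\|. \tag{3.2}$$

*If $f(\mathbf{z})\le f(\mathbf{x}(t))$ for all $t$, then the curve is hull-contractive with constant $c/2$. Its length is then at most $\Gamma(n,c/2)\|\mathbf{x}(0)-\mathbf{z}\|$. If there is no such $\mathbf{z}$, then $\|\mathbf{x}(t)\|\to\infty$ as $t\to T$.*

*Proof.* Let $a$ be a Lebesgue point of $\|\dot{\mathbf{x}}\|$ at which both derivatives exist, $\dot{\mathbf{x}}(a)\ne\mathbf{0}$, and (3.2) holds. The slope at $\mathbf{x}(a)$ is then positive and finite.

For $b>a$, let $\mathbf{y}_b$ be the point of $K_b$ nearest to $\mathbf{x}(a)$. Since $\mathbf{x}(b)\in K_b$, we have $\mathbf{y}_b\to\mathbf{x}(a)$ as $b\downarrow a$. By (3.1),

$$f(\mathbf{x}(a))-f(\mathbf{x}(b))\le f(\mathbf{x}(a))-f(\mathbf{y}_b)\le\big(|\nabla f|(\mathbf{x}(a))+o(1)\big)\operatorname{dist}(\mathbf{x}(a),K_b).$$

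Dividing by $b-a$ and using (3.2), we find that

$$\operatorname{dist}(\mathbf{x}(a),K_b)\ge\frac c2\,L(a,b)$$

for all $b$ sufficiently close to $a$.

By the Vitali covering theorem, countably many disjoint intervals $[a,b]\subset[s,t]$ of this kind cover almost all of $\{r\in(s,t):\dot{\mathbf{x}}(r)\ne\mathbf{0}\}$. Hence $S(s,t)\ge\frac c2L(s,t)$, and Theorem 2.3 applies.

Finally, any cluster point of $\mathbf{x}(t)$ as $t\to T$ can serve as $\mathbf{z}$, by lower semicontinuity. □

This proves Theorem 1.1 for curves. It covers gradients with any fixed relative error below one. It also covers $\dot{\mathbf{x}}=-G(t)^{-1}\nabla f(\mathbf{x})$ for positive definite matrices $G(t)$ with bounded condition numbers, however irregularly they vary. We can now answer the question in Example 1.

**COROLLARY 3.2.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex and differentiable, with a minimizer $\mathbf{z}$, and let $\nu$ be any norm. Every locally absolutely continuous solution on $[0,\infty)$ of*

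$$\dot{\mathbf{x}}\in\operatorname*{argmin}_{\nu(\mathbf{v})\le1}\ \langle\nabla f(\mathbf{x}),\mathbf{v}\rangle$$

*reaches a minimizer by time $T_n\,\nu(\mathbf{x}(0)-\mathbf{z})$, where $T_n$ depends only on $n$. In particular, this holds for the sign flow (1.4).*

*Proof.* The inclusion depends only on the differential of $f$, so we are free to choose the inner product. By John's ellipsoid theorem, we can arrange that $\|\mathbf{v}\|\le\nu(\mathbf{v})\le\sqrt n\,\|\mathbf{v}\|$. Until a minimizer is reached,

$$-(f\circ\mathbf{x})'\ge n^{-1/2}\|\nabla f(\mathbf{x})\|,\qquad n^{-1/2}\le\|\dot{\mathbf{x}}\|\le1.$$

Apply Theorem 3.1 with $c=n^{-1/2}$. The elapsed time is at most $\sqrt n$ times the length. □

### 3.2. One-step methods.

In the rest of this section, $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ is proper, lower semicontinuous, and convex, and $\mathbf{z}$ is a minimizer of $f$. Explicit and implicit steps may be mixed freely in the next result, as they are in a hybrid method.

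**THEOREM 3.3.** *Suppose that every step with $\Delta\mathbf{x}_k\ne\mathbf{0}$ satisfies one of the following conditions.*

1. *For some nonzero $\mathbf{g}\in\partial f(\mathbf{x}_k)$, $\ f(\mathbf{x}_k)-f(\mathbf{x}_{k+1})\ge c\|\mathbf{g}\|\|\Delta\mathbf{x}_k\|$.*
2. *For some nonzero $\mathbf{g}\in\partial f(\mathbf{x}_{k+1})$, $\ -\langle\mathbf{g},\Delta\mathbf{x}_k\rangle\ge c\|\mathbf{g}\|\|\Delta\mathbf{x}_k\|$.*

*Then the sequence is hull-contractive with constant $c$. Its length is at most $\Gamma(n,c)\|\mathbf{x}_0-\mathbf{z}\|$.*

*Proof.* Either condition implies $f(\mathbf{x}_{k+1})\le f(\mathbf{x}_k)$, so (3.1) holds. Let $\mathbf{y}\in K_{k+1}$. In the first case,

$$\langle\mathbf{g},\mathbf{x}_k-\mathbf{y}\rangle\ge f(\mathbf{x}_k)-f(\mathbf{y})\ge c\|\mathbf{g}\|\|\Delta\mathbf{x}_k\|.$$

In the second case $\langle\mathbf{g},\mathbf{x}_{k+1}-\mathbf{y}\rangle\ge0$, which gives the same lower bound for $\langle\mathbf{g},\mathbf{x}_k-\mathbf{y}\rangle$. Thus $\operatorname{dist}(\mathbf{x}_k,K_{k+1})\ge c\|\Delta\mathbf{x}_k\|$, and (2.6) follows by summation. □

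This proves the bounds in Theorem 1.1 for sequences. The first condition holds for every line search that uses the Armijo rule along directions making a uniformly acute angle with the negative gradient. The second condition handles Example 2, with no upper bound on the step sizes.

**COROLLARY 3.4.** *Let $0\le\sigma<1$ and $\epsilon_k>0$. Suppose that*

$$\|\Delta\mathbf{x}_k+\epsilon_k\mathbf{g}_{k+1}\|\le\sigma\|\Delta\mathbf{x}_k\|,\qquad\mathbf{g}_{k+1}\in\partial f(\mathbf{x}_{k+1}). \tag{3.3}$$

*Put $\Gamma=\Gamma\big(n,\frac{1-\sigma}{1+\sigma}\big)$. Then the sequence has length at most $\Gamma\|\mathbf{x}_0-\mathbf{z}\|$, and*

$$f(\mathbf{x}_N)-f(\mathbf{z})\le\frac{2\Gamma^2\|\mathbf{x}_0-\mathbf{z}\|^2}{\epsilon_0+\dots+\epsilon_{N-1}}. \tag{3.4}$$

*If $\sum\epsilon_k=\infty$, the limit is a minimizer.*

*Proof.* By (3.3),

$$-\epsilon_k\langle\mathbf{g}_{k+1},\Delta\mathbf{x}_k\rangle\ge(1-\sigma)\|\Delta\mathbf{x}_k\|^2,\qquad \epsilon_k\|\mathbf{g}_{k+1}\|\le(1+\sigma)\|\Delta\mathbf{x}_k\|.$$

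So Theorem 3.3 applies. Moreover,

$$\epsilon_k\big(f(\mathbf{x}_{k+1})-f(\mathbf{z})\big)\le\epsilon_k\|\mathbf{g}_{k+1}\|\|\mathbf{x}_{k+1}-\mathbf{z}\|\le2\Gamma\|\mathbf{x}_0-\mathbf{z}\|\,\|\Delta\mathbf{x}_k\|.$$

Summing and using the monotonicity of $f(\mathbf{x}_k)$ gives (3.4). The last assertion follows by lower semicontinuity. □

**Example 4.** Consider the pseudo-transient iteration (1.5) for a convex $f\in C^2$ with a minimizer. We have $\|\Delta\mathbf{x}_k\|\le\epsilon_k\|\nabla f(\mathbf{x}_k)\|$. The residual in (3.3) is $\epsilon_k\mathbf{r}_k$, where

$$\mathbf{r}_k:=\nabla f(\mathbf{x}_{k+1})-\nabla f(\mathbf{x}_k)-\nabla^2f(\mathbf{x}_k)\Delta\mathbf{x}_k.$$

Suppose first that the Hessian is $M$-Lipschitz, so that $\|\mathbf{r}_k\|\le\frac M2\|\Delta\mathbf{x}_k\|^2$. Then the rule $\epsilon_k=(M\|\nabla f(\mathbf{x}_k)\|)^{-1/2}$, of the type studied in [15, 18], gives (3.3) with $\sigma=1/2$. Cubic regularization [19] with a parameter $M'>M$ corresponds to $\epsilon_k=2/(M'\|\Delta\mathbf{x}_k\|)$ and gives $\sigma=M/M'$.

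Suppose instead that $f\in C^3$ is quasi-self-concordant, that is,

$$|D^3f(\mathbf{x})[\mathbf{u},\mathbf{u},\mathbf{v}]|\le M\langle\nabla^2f(\mathbf{x})\mathbf{u},\mathbf{u}\rangle\|\mathbf{v}\|.$$

Use the switched evolution relaxation (SER) rule of [10], $\epsilon_k\|\nabla f(\mathbf{x}_k)\|=\varrho$, with $0<\varrho\le1/M$. As in [14], the quadratic form $\langle\nabla^2f(\mathbf{x}_k+t\Delta\mathbf{x}_k)\Delta\mathbf{x}_k,\Delta\mathbf{x}_k\rangle$ grows by at most a factor $e^t$ along the step. Taylor's formula then gives

$$\|\mathbf{r}_k\|\le(e-2)M\langle\nabla^2f(\mathbf{x}_k)\Delta\mathbf{x}_k,\Delta\mathbf{x}_k\rangle\le(e-2)M\|\nabla f(\mathbf{x}_k)\|\|\Delta\mathbf{x}_k\|.$$

So (3.3) holds with $\sigma=e-2$.

In each case the iterates have finite length, and hence the step sizes are bounded away from zero. The iteration therefore converges to a single minimizer from every starting point.

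### 3.3. Multi-step methods.

A multi-step scheme need not decrease $f$, and its individual steps need not satisfy an angle condition. It is enough for (2.6), however, that the hulls recede on average. For a sequence $\mathbf{x}_{-p},\dots,\mathbf{x}_0,\mathbf{x}_1,\dots$, with $p\ge1$, write

$$\delta_k:=\|\Delta\mathbf{x}_k\|,\qquad D_k:=\delta_{k-1}+\dots+\delta_{k-p}.$$

**THEOREM 3.5.** *For all $a,b>0$ and $p\ge1$ there is $\eta\in(0,1]$ with the following property. Suppose that, for $k\ge0$, there are real numbers $E_k$, step sizes $\epsilon_k>0$ with $\epsilon_{k+1}\le(1+\eta)\epsilon_k$, and subgradients $\mathbf{g}_k\in\partial f(\mathbf{x}_k)$, such that*

$$E_{k+1}+\frac{a\,\delta_k^2}{\epsilon_k}\le E_k,\qquad 0\le E_k-f(\mathbf{x}_k)\le\frac{b\,D_k^2}{\epsilon_k},\qquad\|\mathbf{g}_k\|\le\frac{b\,D_k}{\epsilon_k}. \tag{3.5}$$

*Then*

$$\sum_{k\ge0}\delta_k\le C(n,a,b,p)\max_{-p\le j\le0}\|\mathbf{x}_j-\mathbf{z}\|.$$

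*If $\sum\epsilon_k=\infty$, the limit is a minimizer.*

*Proof.* Put $\beta:=\sqrt{2b/a}$. Choose an integer $N\ge4\beta^2p^2$, and define $\eta$ by $(1+\eta)^N=2$. Take $r_0:=\max_{-p\le j\le0}\|\mathbf{x}_j-\mathbf{z}\|$.

Fix $0\le s<t$, and abbreviate $L=L(s,t)$ and $S=S(s,t)$. For $s\le i<t$, let

$$i':=\min\{i+N,t\},\qquad L_i:=L(i,i'),\qquad m_i:=\operatorname{dist}(\mathbf{x}_i,K_{i'}).$$

By (3.5), $f\le E_{i'}$ on $K_{i'}$. Also $\epsilon_k\le2\epsilon_i$ for $i\le k<i'$. The subgradient inequality and the Cauchy–Schwarz inequality give

$$\frac{bD_i}{\epsilon_i}\,m_i\ge f(\mathbf{x}_i)-E_{i'}\ge\frac{a}{2\epsilon_i}\sum_{k=i}^{i'-1}\delta_k^2-\frac{bD_i^2}{\epsilon_i}\ge\frac{aL_i^2}{2N\epsilon_i}-\frac{bD_i^2}{\epsilon_i}.$$

Thus $L_i^2\le\beta^2ND_i(m_i+D_i)$, and so

$$L_i\le\beta\sqrt N\,(m_i+D_i). \tag{3.6}$$

We sum (3.6) over $s\le i<t$, using three observations.

- Every step with index in $[s+N,t)$ occurs in $N$ of the lengths $L_i$. Hence $\sum L_i\ge N(L-L_s)$.
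- The intervals $[i,i']$ with $i$ in one residue class modulo $N$ do not overlap. Hence $\sum m_i\le NS$.
- Every step occurs in at most $p$ of the sums $D_i$. Hence $\sum D_i\le p(L+D_s)$.

Since $\beta p\sqrt N\le N/2$, it follows that

$$L-L_s\le\beta\sqrt N\,S+\tfrac12(L+D_s).$$

By (3.6), $L_s\le\beta\sqrt N(S+D_s)$. Also $D_s\le2pR(s)$. Therefore

$$L\le4\beta\sqrt N\,S+2p\,(2\beta\sqrt N+1)\,R(s).$$

This is (2.6) with a constant depending only on $a$, $b$, and $p$. The bound on the length follows from Theorem 2.3.

Finally, $\sum\epsilon_k\|\mathbf{g}_k\|\le b\sum D_k<\infty$. If $\sum\epsilon_k=\infty$, then $\mathbf{g}_k\to\mathbf{0}$ along a subsequence. Along it, $f(\mathbf{x}_k)-f(\mathbf{z})\le\|\mathbf{g}_k\|\|\mathbf{x}_k-\mathbf{z}\|\to0$. Lower semicontinuity completes the proof. □

Taking $p=1$, $\epsilon_k=1$, and $E_k=f(\mathbf{x}_k)$, and starting the count at $\mathbf{x}_1$, answers the question in Example 3.

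**COROLLARY 3.6.** *Let $f$ be a proper, lower semicontinuous, convex function on $\mathbb{R}^n$ that attains its minimum. Every sequence satisfying (1.6) has finite length and converges to a minimizer.*

**Example 5.** Let $f=F+r$ attain its minimum, where $F$ is convex with an $M$-Lipschitz gradient and $r$ is proper, lower semicontinuous, and convex.

Suppose first that $r$ is separable over blocks of variables. Update the blocks cyclically by proximal gradient steps of size $0<\tau<2/M$. One sweep decreases $f$ by at least $(1/\tau-M/2)\delta_k^2$. The optimality conditions of the updates provide an element of $\partial f(\mathbf{x}_{k+1})$ whose blocks have norms at most $(M+1/\tau)\delta_k$. So (1.6) holds, as in [8].

Consider next, for general $r$, the variable metric step

$$\mathbf{x}_{k+1}=\operatorname*{argmin}_{\mathbf{x}}\Big\{r(\mathbf{x})+\langle\nabla F(\mathbf{x}_k),\mathbf{x}\rangle+\tfrac12\langle G_k(\mathbf{x}-\mathbf{x}_k),\mathbf{x}-\mathbf{x}_k\rangle\Big\},$$

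where $G_k$ is symmetric and $(M/2+a)I_n\preceq G_k\preceq b'I_n$. Then (1.6) holds with $b=M+b'$.

Both methods therefore converge to a minimizer, with finite length. The first needs no error bound or Łojasiewicz property. The second needs no condition linking consecutive metrics, such as the summability condition in [11].

We finally return to the high-order schemes. As in [10], we use the constant step size BDF coefficients even when the step sizes vary. In terms of differences, these coefficients are given by

$$\gamma(\zeta)=\sum_{j=0}^{p-1}\gamma_j\zeta^j:=\sum_{j=1}^p\frac{(1-\zeta)^{j-1}}{j}.$$

**COROLLARY 3.7.** *For each $1\le p\le5$ there is $\eta_p>0$ with the following property. Suppose that $0<\epsilon_k\le\epsilon_{k+1}\le(1+\eta_p)\epsilon_k$ and that, for $k\ge0$,*

$$\Big\|\sum_{j=0}^{p-1}\gamma_j\Delta\mathbf{x}_{k-j}+\epsilon_k\mathbf{g}_{k+1}\Big\|\le\frac1{10}\|\Delta\mathbf{x}_k\|,\qquad\mathbf{g}_{k+1}\in\partial f(\mathbf{x}_{k+1}). \tag{3.7}$$

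*Then, for arbitrary starting values and arbitrary $\epsilon_0$, the sequence has finite length and converges to a minimizer.*

*Proof.* Let $\sigma_p>1/10$ and $Q_k\ge0$ be as in Lemma 6.1. By convexity and (3.7),

$$f(\mathbf{x}_{k+1})-f(\mathbf{x}_k)\le\langle\mathbf{g}_{k+1},\Delta\mathbf{x}_k\rangle\le-\frac{(\sigma_p-\frac1{10})\delta_k^2+Q_{k+1}-Q_k}{\epsilon_k}.$$

The step sizes are nondecreasing, so $E_k:=f(\mathbf{x}_k)+Q_k/\epsilon_k$ satisfies the first condition in (3.5) with $a=\sigma_p-1/10$. The second condition holds because $Q_k$ is a quadratic form in the preceding $p-1$ steps. For $k\ge1$, the third follows from (3.7) and $\epsilon_k\le2\epsilon_{k-1}$. All constants depend only on $p$. Apply Theorem 3.5, starting the count at $\mathbf{x}_1$. □

For an $M$-Lipschitz Hessian, the single Newton correction used in [10] satisfies (3.7) whenever $M\epsilon_k\|\Delta\mathbf{x}_k\|\le1/5$. Otherwise further corrections may be needed.

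## 4. An extremal example.

The exponent $2^{n-1}$ arose from squaring the parameter $\tau$ at each stage of the induction. We now show that it is intrinsic to the problem. The example oscillates on $n-1$ time scales, each roughly the square of the preceding one. The last step, which turns nested convex sets into a convex function by means of rapidly growing weights, is in the spirit of [6, 7].

**THEOREM 4.1.** *For each $n\ge2$ there is $a_n>0$ such that the following holds for all sufficiently small $c$. There exist a convex function on $\mathbb{R}^n$ with Lipschitz gradient, and a finite sequence that satisfies (1.3) and ends at a minimizer $\mathbf{z}\ne\mathbf{x}_0$, whose length is at least*

$$a_n\,c^{-2^{n-1}}\max_k\|\mathbf{x}_k-\mathbf{z}\|.$$

*Consequently, the exponent $\alpha$ in (2.5) cannot be increased.*

*Proof.* Let $m=n-1$, and let $q\ge2\cdot32^m$ be an integer. Put

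$$T_j:=q^{2^j-1},\qquad\kappa_j:=32^j,\qquad\rho_j:=\kappa_jqT_j.$$

Thus $T_0=1$ and $T_j=qT_{j-1}^2$. Let $\{\cdot\}$ denote the fractional part. For integers $0\le i\le N:=qT_m^2$, define

$$u_j(i):=\operatorname{dist}\Big(\frac i{T_j},2\mathbb{Z}\Big)\in[0,1],\qquad w_i:=\kappa_{m+1}\frac i{T_m}-\sum_{j=1}^m\kappa_j\Big\{\frac i{T_j}\Big\},$$

and

$$\mathbf{y}_i:=\Big(2\rho_1u_1(i),\dots,2\rho_mu_m(i),\ w_i-\sum_{j=1}^m\rho_ju_j(i)^2\Big),\qquad\mathbf{n}_i:=\big(u_1(i),\dots,u_m(i),1\big).$$

We claim that

$$\langle\mathbf{n}_i,\mathbf{y}_i-\mathbf{y}_k\rangle\ge1\qquad\text{for all }k<i. \tag{4.1}$$

With $d:=i-k$, the left side equals $\kappa_{m+1}d/T_m+\sum_{j=1}^mB_j$, where

$$B_j:=\rho_j\big(u_j(i)-u_j(k)\big)^2-\kappa_j\Big(\Big\{\frac i{T_j}\Big\}-\Big\{\frac k{T_j}\Big\}\Big)\ge-\kappa_j\min\Big\{1,\frac d{T_j}\Big\}.$$

If $d>T_m/2$, the total is at least $\kappa_{m+1}(\frac12-\frac1{31})\ge1$.

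Otherwise, choose $j$ such that $T_{j-1}/2<d\le T_j/2$. If $(k,i]$ contains a multiple of $T_j$, then the difference of the fractional parts is $d/T_j-1$, so $B_j\ge\kappa_j/2$. If it does not, then $|u_j(i)-u_j(k)|=d/T_j$. With $v:=d/T_{j-1}>1/2$, we then get

$$B_j\ge\kappa_j(v^2-v/4)\ge\kappa_j/8.$$

The terms of lower index sum to at least $-\kappa_j/31$. Those of higher index sum to at least $-2\kappa_m/q\ge-1$. The total is therefore at least $32(\frac18-\frac1{31})-1>1$. This proves (4.1).

In one step the first coordinate of $\mathbf{y}_i$ changes by exactly $64q$. Since $\rho_j/T_j=\kappa_jq$, there is a constant $C$, depending only on $n$, such that

$$64q\le\|\mathbf{y}_i-\mathbf{y}_{i-1}\|\le Cq,\qquad\|\mathbf{y}_i-\mathbf{y}_0\|\le CqT_m. \tag{4.2}$$

The ratio of the length to $\max_i\|\mathbf{y}_i-\mathbf{y}_0\|$ is thus at least $64qT_m/C=64q^{2^{n-1}}/C$.

Now define

$$F_i(\mathbf{x}):=\sum_{k=1}^i\lambda_k\max\{\langle\mathbf{n}_k,\mathbf{x}-\mathbf{y}_k\rangle+1,\,0\}^2,\qquad f:=F_N.$$

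Choose the weights $\lambda_i>0$ successively so large that

$$F_{i-1}(\mathbf{y}_{i-1})\le\lambda_i/2,\qquad\|\nabla F_{i-1}(\mathbf{y}_i)\|\le\lambda_i.$$

By (4.1), all terms with $k>i$ vanish at $\mathbf{y}_i$, together with their gradients. Hence $\mathbf{y}_0$ is a minimizer of $f$, and

$$f(\mathbf{y}_i)-f(\mathbf{y}_{i-1})\ge\lambda_i/2,\qquad\|\nabla f(\mathbf{y}_i)\|\le3\sqrt n\,\lambda_i.$$

By (4.2), the sequence $\mathbf{x}_k:=\mathbf{y}_{N-k}$ satisfies (1.3) whenever $c\le1/(6\sqrt n\,Cq)$. Taking the largest admissible $q$ proves the lower bound.

If (2.5) held with an exponent $\alpha'>\alpha$ and any constant depending on $n$, then (4.1) and (4.2) would bound the same ratio by $O(q^{1/\alpha'})$. This is impossible as $q\to\infty$. □

This completes the proof of Theorem 1.1.

## 5. Conclusion.

In finite dimensions, the gradient flow of a convex function with a minimizer can be followed at any fixed acute angle without losing convergence or finite length. The explanation is the contraction of the convex hull of the remaining path, which persists when distances no longer contract. The same argument applies to discontinuous controls, inexact implicit steps, block methods, and multi-step schemes. A loosely followed path need not reach the same minimizer as the exact flow. Under the hypotheses of Theorem 1.1, however, the two limits differ by at most a constant times the initial distance to the minimizers.

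The main restrictions cannot simply be removed. In infinite dimensions even the exact flow may fail to converge strongly [3]. Without a uniform angle, the Newton flow of a convex function may fail to converge [7], and an inertial flow with vanishing damping may have infinite length [20].

Several questions remain. We have proved optimality only for the exponent of $1/c$ in the bound relative to the extent of a sequence. The constant $\Gamma$ is far larger, and we have not tried to optimize it. Our results also do not cover the six-step BDF, or the SER rule for general smooth convex functions.

## 6. Appendix.

The following energy inequality is known in substance. See [23] for $p\le3$ and [9] for $p=4,5$. We include a proof with the constant used above.

**LEMMA 6.1.** *For $1\le p\le5$ there are $\sigma_p>1/10$ and a positive semidefinite quadratic form $Q$ such that, for every sequence, the values $Q_k:=Q(\Delta\mathbf{x}_{k-1},\dots,\Delta\mathbf{x}_{k-p+1})$ satisfy*

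$$\Big\langle\sum_{j=0}^{p-1}\gamma_j\Delta\mathbf{x}_{k-j},\,\Delta\mathbf{x}_k\Big\rangle\ge\sigma_p\|\Delta\mathbf{x}_k\|^2+Q_{k+1}-Q_k. \tag{6.1}$$

*Proof.* Put $y:=1-\cos\theta\in[0,2]$. For $p=1,\dots,5$, the real part of $\gamma(e^{\imath\theta})$ is, respectively,

$$1,\qquad1+\frac y2,\qquad1-\frac y6+\frac{2y^2}3,\qquad1-\frac y6-\frac{5y^2}6+y^3,\qquad1-\frac y6-\frac{y^2}{30}-\frac{11y^3}5+\frac{8y^4}5.$$

The first four exceed $1/2$. In the fifth, the sum of the last two terms is always greater than $-0.604$, and it is nonnegative for $y\ge11/8$. Also, $y/6+y^2/30$ is less than $0.293$ on $[0,11/8]$ and less than $1/2$ on $[0,2]$. Hence $\sigma_p:=\min_\theta\operatorname{Re}\gamma(e^{\imath\theta})>1/10$.

By the Fejér–Riesz theorem, there are real numbers $r_j$ such that

$$\operatorname{Re}\gamma(e^{\imath\theta})-\sigma_p=\Big|\sum_{j=0}^{p-1}r_je^{\imath j\theta}\Big|^2.$$

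With $\mathbf{v}_j:=\Delta\mathbf{x}_{k-j}$, define a symmetric matrix $[c_{ij}]$ by

$$\Big\langle\sum_j\gamma_j\mathbf{v}_j,\mathbf{v}_0\Big\rangle-\sigma_p\|\mathbf{v}_0\|^2-\Big\|\sum_jr_j\mathbf{v}_j\Big\|^2=\sum_{i,j=0}^{p-1}c_{ij}\langle\mathbf{v}_i,\mathbf{v}_j\rangle.$$

The factorization says that each diagonal of $[c_{ij}]$ sums to zero. So the partial sums $q_{ij}:=c_{ij}+c_{i-1,j-1}+\cdots$ vanish when $i$ or $j$ equals $p-1$. The right side is therefore $Q_{k+1}-Q_k$, where

$$Q_k:=\sum_{i,j=0}^{p-2}q_{ij}\langle\Delta\mathbf{x}_{k-1-i},\Delta\mathbf{x}_{k-1-j}\rangle.$$

This proves (6.1). To see that $Q$ is positive semidefinite, continue any sequence with zero steps from index $k$ onward. Then (6.1) gives $Q_k\ge Q_{k+p-1}=0$. □
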